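\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\title{Anytime Control using Input Queues: Exact Worst-Case Limits of Black-Box Stabilization with Markovian Processor Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider anytime control of a non-linear plant when the number of inputs that can be calculated per sampling period is a finite, irreducible, aperiodic Markov chain with stationary mean $\bar N$. A Lyapunov function is assumed to contract by a factor $\rho\in(0,1)$ under the control law and to grow by at most a factor $\alpha\geq1$ under zero input. Quevedo, Ma and Gupta gave a sufficient condition for stochastic stability of an algorithm that overwrites its input buffer. We show that appending to a sufficiently long finite buffer gives stochastic stability under the weaker condition $\bar N>\log\alpha/\log(\alpha/\rho)$, and hence for all $\alpha$ and $\rho$ if $\bar N\geq1$. This condition is exact in the worst case: if it fails, then every algorithm with budgeted black-box access to the control law and the model fails on some smooth planar plant. In the same sense, we find the exact condition for summability of the expected Lyapunov function. With an unbounded buffer, and a processor that can be unavailable in consecutive periods, we also find the exact condition for polynomial open-loop growth.
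\end{abstract}

\section{Introduction}
A controller that shares its processor with other tasks cannot rely on a fixed amount of computation per sampling period. Anytime controllers are designed for this situation; see \cite{bb04,gfb11} for linear plants. For non-linear plants, Quevedo and Gupta \cite{qg13} proposed two algorithms, A$_1$ and A$_2$, which spend spare processor time on predicted future inputs and store them in a buffer.

Quevedo, Ma and Gupta \cite{qmg15} analyzed A$_1$ when the number $N(k)$ of inputs calculated in period $k$ is a Markov chain. Suppose that a Lyapunov function $V$ contracts by $\rho$ under the control law and grows by at most $\alpha$ under zero input. Their main theorem states that $\sum_k\E\{V(x(k))\}<\infty$, so that the loop is stochastically stable, if
\begin{equation}\label{eq:Omega}
\Omega\eq\alpha\,\E\{\rho^{\Delta-1}\}<1,
\end{equation}
where $\Delta$ is the time between successive periods with an empty buffer. Related work treats event triggering \cite{qgmy14}, several control laws \cite{dlq18} and fading channels \cite{lqlv20}. These papers give sufficient conditions for particular algorithms. The conditions of \cite{dlq18,lqlv20} return to the form \eqref{eq:Omega} in the basic settings; see \cite[Remark~7]{dlq18} and \cite[Remark~2]{lqlv20}. The absence of necessary conditions is noted in \cite[Remark~9]{dlq18}.

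In this note we determine what can be guaranteed under the assumptions of \cite{qmg15}. In the algorithms above, each new calculation restarts from the current state, and so repeats work whose result is already stored. We continue from the end of the stored sequence instead. With a finite buffer, of a length depending on $\alpha$, $\rho$ and the chain, \eqref{eq:Omega} can then be weakened to
\begin{equation}\label{eq:rate}
\bar N>N_*\eq\frac{\log\alpha}{\log(\alpha/\rho)},
\end{equation}
where $\bar N$ is the stationary mean of $N(k)$. Since $N_*<1$, one calculation per period on average always suffices. The stronger property $\sum_k\E\{V(x(k))\}<\infty$ holds under a closed-form condition $\Gamma<1$, which is also implied by \eqref{eq:Omega}.

We then prove that neither condition can be relaxed, even to include its boundary. This is a worst-case statement over the plants allowed by the assumptions. It covers all algorithms with budgeted black-box access to the control law and the model, including those with unlimited memory and advance knowledge of processor availability. With an unbounded buffer, we also go beyond the linear growth bound of \cite{qmg15} to polynomial growth.

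Several of the ideas used have precedents. The buffer obeys a version of Lindley's queueing recursion \cite{lindley}. The analysis over return cycles follows \cite{qmg15}, and the passage to small moments is standard for jump systems \cite{flf94}. Our conditions resemble data-rate theorems for time-varying channels \cite{mfdn09,mcf13} (see also \cite{sm06}), with evaluations of the control law in place of bits. The converse uses a random hard instance, as in oracle complexity \cite{ny83}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:markov} develops the probabilistic tools, and Section~\ref{sec:stab} contains the main results. They are compared with earlier ones in Section~\ref{sec:rel} and extended to noisy Lipschitz plants in Section~\ref{sec:noise}. Sections~\ref{sec:cases} and~\ref{sec:concl} give examples and conclusions. The longer proofs are in the appendices.

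\paragraph*{Notation}
Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The class $\mathscr K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\R_{\geq0}$ that vanish at zero. We use $|x|$ for the Euclidean norm, $\one\{A\}$ for the indicator of an event, and $\E\{X;A\}$ for $\E\{X\one\{A\}\}$. Empty sums are $0$, empty products are $1$, and $\theta^\infty=0$ for $\theta\in(0,1)$. All maps are Borel measurable.

\section{Control with a Shared Processor}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k)),\qquad k\in\N_0,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^p$ and $f(0,0)=0$.

\begin{ass}\label{ass:clf}
There are maps $V\colon\R^n\to\R_{\geq0}$ and $\kappa\colon\R^n\to\R^p$, functions $\varphi_1,\varphi_2\in\mathscr K_\infty$ and $\rho\in(0,1)$ with
\[
\varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|),\qquad V(f(x,\kappa(x)))\leq\rho V(x),\qquad\forall x\in\R^n.
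\]
\end{ass}

A \emph{calculation} is one evaluation of $\kappa$ followed by one evaluation of $f$. This is one full pass through the loop of Algorithm A$_1$.\footnote{A$_1$ can omit the last evaluation of $f$ in a period, whereas our algorithm uses it. The converse results allow any prescribed number of evaluations of $f$.} In period $k$ the processor offers time for $N(k)\in\{0,\dots,\Lambda\}$ calculations, where $\Lambda\geq2$.

\begin{ass}\label{ass:markov}
The process $\{N(k)\}$ is an irreducible, aperiodic, homogeneous Markov chain with transition matrix $\mathcal Q=[q_{ij}]$ and $N(0)=0$. It is independent of $x(0)$.
\end{ass}

\begin{ass}\label{ass:growth}
We have $\E\{\varphi_2(|x(0)|)\}<\infty$ and, for some $\alpha\geq1$, $\beta\geq0$ and $d>1$,
\[
V(f(x,0))\leq a(V(x)),\quad\forall x\in\R^n,\qquad\text{where } a(v)\eq\alpha v+\beta v^d.
\]
\end{ass}

The setting of \cite{qmg15} is $\beta=0$. Requiring $\rho>0$ and $\alpha\geq1$ excludes no plant, since both constants can be increased. We use the same notion of stability as that paper.

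\begin{defn}
The closed loop is \emph{stochastically stable} if $\sum_{k\geq0}\E\{\varphi(|x(k)|)\}<\infty$ for some $\varphi\in\mathscr K_\infty$.
\end{defn}

\section{Queue-based Anytime Control Algorithm}\label{sec:alg}
Fix a capacity $L\in\N\cup\{\infty\}$. Algorithm F$_L$ keeps a first-in first-out queue of inputs, initially empty, and one predicted state $\chi$. In period $k$ it proceeds as follows.
\begin{enumerate}
\item If the queue is empty, set $\chi\leftarrow x(k)$.
\item While processor time remains and the queue has fewer than $L$ entries, evaluate $\hat u=\kappa(\chi)$, append $\hat u$ to the queue, and set $\chi\leftarrow f(\chi,\hat u)$.
\item If the queue is nonempty, remove its first entry and apply it as $u(k)$. Otherwise set $u(k)=0$.
\end{enumerate}
The first entry can be sent to the actuator as soon as it exists, so Step~2 causes no additional delay. No knowledge of future availability is needed.

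Let $\ell(k)$ and $\lambda(k)$ be the queue lengths before and after Step~2. Then $\ell(0)=0$ and
\begin{equation}\label{eq:queue}
\lambda(k)=\min\{\ell(k)+N(k),L\},\qquad\ell(k+1)=\max\{\lambda(k)-1,0\}.
\end{equation}
Write $\bar f(x)=f(x,\kappa(x))$. By induction, after Step~1 the queue holds $\kappa(\bar f^j(x(k)))$ for $0\leq j<\ell(k)$, and $\chi=\bar f^{\ell(k)}(x(k))$. Hence $u(k)=\kappa(x(k))$ if $\lambda(k)\geq1$. If $\lambda(k)=0$, then $u(k)=0$ and we call period $k$ \emph{starved}.

The same description applies to the algorithms of \cite{qg13}, with a different first equation in \eqref{eq:queue}. For A$_1$, $\lambda(k)$ equals $N(k)$ if $N(k)\geq1$, and $\ell(k)$ otherwise. For A$_2$, $\lambda(k)=\max\{\ell(k),N(k)\}$.

For each of these algorithms, define the \emph{envelope}
\begin{equation}\label{eq:env}
v(k+1)=\begin{cases}\rho v(k)&\text{if }\lambda(k)\geq1,\\ a(v(k))&\text{if }\lambda(k)=0,\end{cases}
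\end{equation}
with $v(0)=1$ unless stated otherwise. If $V(x(0))\leq v(0)$, then $V(x(k))\leq v(k)$ for all $k$. If $\beta=0$, then $V(x(k))\leq v(k)V(x(0))$ for every initial state.

\begin{ex}
Let $N(0),\dots,N(5)$ be $0,3,2,0,0,0$. With A$_1$ or A$_2$, the values of $\lambda$ are $0,3,2,1,0,0$, because both calculations in period~2 reproduce stored inputs. With F$_4$ they are $0,3,4,3,2,1$, so only period~0 is starved.
\end{ex}

\section{Markov Chain Model and Cycle Analysis}\label{sec:markov}
\subsection{Cycles of the availability process}
Let $\pi$ be the stationary distribution of $\mathcal Q$, and put $\bar N=\sum_jj\pi_j$ and $S(k)=\sum_{j<k}N(j)$. Let $0=t_0<t_1<\cdots$ be the times at which $N(k)=0$. The $i$-th \emph{cycle} has length $\tau_i=t_{i+1}-t_i$ and offers $R_i=S(t_{i+1})-S(t_i)$ calculations. The pairs $(\tau_i,R_i)$ are i.i.d.\ with finite means, and $R_i\geq\tau_i-1$.

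For $0<\rho\leq1\leq\alpha$, set $\theta=\rho/\alpha$ and
\[
y(j,k)\eq\prod_{i=j}^{k-1}\alpha\theta^{N(i)},\qquad G_i\eq y(t_i,t_{i+1})=\alpha^{\tau_i}\theta^{R_i},\qquad\Gamma=\Gamma(\alpha,\rho)\eq\E\{G_0\}.
\]
The first factor of each cycle equals $\alpha$, and the others are at most $\rho$. In particular, $G_i\leq\alpha$.

\begin{lem}\label{lem:cycle}
Let Assumption~\ref{ass:markov} hold. Put $D=\operatorname{diag}(\alpha\theta,\alpha\theta^2,\dots,\alpha\theta^\Lambda)$ and $\overline{\mathcal Q}=[q_{ij}]_{i,j\geq1}$. Then
\begin{equation}\label{eq:Gamma}
\Gamma=\alpha q_{00}+\alpha\,[q_{01}\ \cdots\ q_{0\Lambda}]\,D\,(I-\overline{\mathcal Q}D)^{-1}\,[q_{10}\ \cdots\ q_{\Lambda0}]^T.
\end{equation}
If $\rho<1$, then
\begin{equation}\label{eq:drift}
\E\{\log G_0\}=\E\{\tau_0\}\log(\alpha/\rho)\,(N_*-\bar N).
\end{equation}
\end{lem}
\begin{IEEEproof}
The cycle of length one contributes $\alpha q_{00}$ to $\Gamma$. Those of length $j\geq2$ contribute $\alpha[q_{01}\cdots q_{0\Lambda}]D(\overline{\mathcal Q}D)^{j-2}[q_{10}\cdots q_{\Lambda0}]^T$. The sum over $j$ converges, since $0\leq D\leq I$ and $\overline{\mathcal Q}$ has spectral radius below one by irreducibility. A cycle visits state $j$ on average $\pi_j\E\{\tau_0\}$ times. Thus $\E\{R_0\}=\bar N\E\{\tau_0\}$, which gives \eqref{eq:drift}.
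\end{IEEEproof}

If every row of $\mathcal Q$ equals $\pi$, then $\Gamma=\alpha\pi_0/(1-\sum_{j\geq1}\pi_j\alpha\theta^j)$. In that case
\begin{equation}\label{eq:iid}
\Gamma<1\iff\alpha\sum_{j=0}^\Lambda\pi_j(\rho/\alpha)^j<1.
\end{equation}

\subsection{Starvation times and random products}
Let $0=k_0<k_1<\cdots$ be the starved periods and put $\Delta_j=k_{j+1}-k_j$. In a starved period $N(k)=0$ and the buffer is empty. Hence the $\Delta_j$ are independent copies of a variable $\Delta\in\N\cup\{\infty\}$, up to the first infinite value.

For A$_1$, A$_2$ and F$_L$ with $L<\infty$, a run of zeros of $N$ of a fixed length forces starvation. If $q_{00}>0$, then from every state such a run occurs within a fixed time with positive probability. So $\E\{\Delta\}<\infty$ for these algorithms.

\begin{lem}\label{lem:prod}
Let $H_0,H_1,\dots$ be i.i.d., positive and bounded, with $\E\{|\log H_0|\}<\infty$. Put $Y_i=H_0\cdots H_{i-1}$ and $\nu=\inf\{i:Y_i<1\}$.
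\begin{enumerate}
\item[(a)] If $\E\{\log H_0\}<0$, then $\E\{H_0^s\}<1$ for some $s\in(0,1]$.
\item[(b)] If $\E\{\log H_0\}\geq0$, then $\sum_i\Prob\{\nu>i\}=\infty$.
\item[(c)] If $\E\{H_0\}\geq1$, then $\sum_i\E\{Y_i;\nu>i\}=\infty$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) By dominated convergence, $(\E\{H_0^s\}-1)/s\to\E\{\log H_0\}$ as $s\downarrow0$.

(b) If $\E\{\nu\}<\infty$, Wald's identity gives $\E\{\log Y_\nu\}\geq0$. This contradicts $Y_\nu<1$.

(c) The stopped process $Y_{\min(i,\nu)}$ is a submartingale. Therefore $\E\{Y_i;\nu>i\}\geq1-\E\{Y_\nu;\nu<\infty\}$, which is positive and does not depend on $i$.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stab}
\subsection{Stability with Algorithm F$_L$}
Each stored input will replace a factor $\alpha$ by a factor $\rho$. This suggests studying $\theta^{\ell(k)}v(k)$, which gives credit for an input when it is calculated. Unless the queue is full, the evolution of this quantity depends on $N(k)$ alone.

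\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:clf}--\ref{ass:growth} hold with $\beta=0$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma<1$. Let $L\in\N\cup\{\infty\}$ be large enough that
\begin{equation}\label{eq:L}
\varepsilon_L\eq\alpha(\alpha-\rho)(\rho/\alpha)^L<(1-\Gamma)(1-\rho).
\end{equation}
Then Algorithm F$_L$ gives
\begin{equation}\label{eq:bound}
\sum_{k=0}^\infty\E\{\varphi_1(|x(k)|)\}\leq\sum_{k=0}^\infty\E\{V(x(k))\}\leq\frac{1+\alpha-\rho}{(1-\Gamma)(1-\rho)-\varepsilon_L}\,\E\{\varphi_2(|x(0)|)\}.
\end{equation}
\item[(b)] Suppose that $\bar N>N_*$. There are $s\in(0,1]$ and $L_0\in\N$, depending only on $(\alpha,\rho,\mathcal Q)$, such that for all $L\geq L_0$ the loop with Algorithm F$_L$ is stochastically stable, with $\varphi=\varphi_1^s$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Put $\tilde v(k)=\theta^{\ell(k)}v(k)$. Whether or not period $k$ is starved, \eqref{eq:queue} and \eqref{eq:env} give
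\[
\tilde v(k+1)=\alpha\theta^{\lambda(k)}v(k)\leq\alpha\theta^{N(k)}\tilde v(k)+\alpha\theta^Lv(k).
\]
Iterating from $\tilde v(0)=1$,
\begin{equation}\label{eq:iter}
\tilde v(k)\leq y(0,k)+\alpha\theta^L\sum_{j<k}v(j)\,y(j+1,k).
\end{equation}
Before the first zero of $N$ at or after time $j$, all factors of $y(j,\cdot)$ are below one. From that zero on, the cycle products are independent copies of $G_0$. Consequently,
\begin{equation}\label{eq:green}
\E\Big\{\sum_{k\geq j}y(j,k)\one\{N(k)=0\}\,\Big|\,N(0),\dots,N(j)\Big\}\leq\sum_{i\geq0}\Gamma^i=\frac1{1-\Gamma}.
\end{equation}
Let $\Sigma_K=\sum_{k=0}^K\E\{v(k)\}$, which is finite because $v(k)\leq\alpha^k$. Since $v(j)$ is determined by $N(0),\dots,N(j-1)$, the bounds \eqref{eq:iter} and \eqref{eq:green} yield
\[
\sum_{k=0}^K\E\{\tilde v(k);N(k)=0\}\leq\frac{1+\alpha\theta^L\Sigma_K}{1-\Gamma}.
\]
In a starved period, $N(k)=0$ and $\tilde v(k)=v(k)$. Hence, for every $k$,
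\[
v(k+1)\leq\rho v(k)+(\alpha-\rho)\tilde v(k)\one\{N(k)=0\}.
\]
Summing and taking expectations, we get
\[
\Sigma_K\leq1+\rho\Sigma_K+(\alpha-\rho)\frac{1+\alpha\theta^L\Sigma_K}{1-\Gamma}.
\]
Thus $[(1-\Gamma)(1-\rho)-\varepsilon_L]\Sigma_K\leq1+\alpha-\rho$. Now let $K\to\infty$, and use $V(x(k))\leq v(k)V(x(0))$ and the independence of $x(0)$.

(b) By \eqref{eq:drift} and Lemma~\ref{lem:prod}(a), $\Gamma(\alpha^s,\rho^s)=\E\{G_0^s\}<1$ for some $s\in(0,1]$. The function $V^s$ satisfies Assumptions~\ref{ass:clf} and~\ref{ass:growth} with $\varphi_1^s,\varphi_2^s,\rho^s,\alpha^s$. For these constants \eqref{eq:L} holds for all large $L$, so (a) applies.
\end{IEEEproof}

\subsection{Limits for Arbitrary Black-Box Algorithms}
To show that Theorem~\ref{thm:main} is tight, we allow competing algorithms much more than F$_L$ uses.

\begin{defn}\label{def:adm}
An \emph{admissible algorithm} knows $V$, $\rho$, $a$, $\mathcal Q$, the entire sequence $\{N(k)\}$ and an independent random seed. In period $k$ it receives $x(k)$. It then evaluates $\kappa$ at no more than $N(k)$ points and $f$ at no more than $B(k)$ points, and outputs $u(k)$. Here $B\colon\N_0\to\N_0$ is arbitrary, but does not depend on $(f,\kappa)$. Every choice is a measurable function of the information received so far, and the algorithm has no other access to $f$ or $\kappa$.
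\end{defn}

Memory and all other computations are free. Some bound $B$ is needed, since otherwise the algorithm could search for good inputs without using $\kappa$. The algorithms A$_1$, A$_2$ and F$_L$ are admissible.

Given $\rho$ and $a$, a \emph{test plant} is a pair $(f,\kappa)$ of $C^\infty$ maps with $n=2$ and $p=1$, which satisfies Assumptions~\ref{ass:clf} and~\ref{ass:growth} with $V(x)=|x|$, together with a deterministic initial state of norm one.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:markov} hold, let $\beta=0$, and fix any admissible algorithm.
\begin{enumerate}
\item[(a)] If $\Gamma\geq1$, then $\sum_k\E\{V(x(k))\}=\infty$ for some test plant.
\item[(b)] If $\bar N\leq N_*$, then $\sum_k\Prob\{|x(k)|\geq1\}=\infty$ for some test plant. That loop is not stochastically stable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:hard} and~\ref{app:conv}.
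\end{IEEEproof}

The construction also shows that F$_\infty$ minimizes the worst-case cost exactly.

\begin{prop}\label{prop:minimax}
Let Assumption~\ref{ass:markov} hold, let $\beta\geq0$, and let $g\colon\R_{\geq0}\to\R_{\geq0}$ be nondecreasing. Let $v$ be the envelope of F$_\infty$. Then every admissible algorithm satisfies
\[
\sup_{\text{test plants}}\ \sum_{k}\E\{g(V(x(k)))\}\geq\sum_k\E\{g(v(k))\},
\]
and equality holds for F$_\infty$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Polynomial Open-Loop Growth}
When $\beta>0$ and $v$ is large, a starved period multiplies $\log v$ by about $d$. The relevant quantity turns out to be \eqref{eq:Gamma} evaluated at $(d,1)$. It does not involve $\alpha$, $\beta$ or $\rho$.

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{ass:clf} and~\ref{ass:markov} hold.
\begin{enumerate}
\item[(a)] If $\bar N>1$, then F$_\infty$ gives $x(k)\to0$ almost surely. No growth bound is needed.
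\item[(b)] If Assumption~\ref{ass:growth} holds and $\Gamma(d,1)<1$, then the loop with F$_\infty$ is stochastically stable.
\item[(c)] If $\beta>0$, $q_{00}>0$ and $\Gamma(d,1)\geq1$, then for every admissible algorithm there is a test plant whose loop is not stochastically stable.
\item[(d)] If $\beta>0$ and $q_{00}>0$, then the envelopes of A$_1$, A$_2$ and F$_L$ with $L<\infty$ tend to infinity with positive probability, from every $v(0)>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

\section{Relationship to Earlier Stability Results}\label{sec:rel}
In this section Assumption~\ref{ass:markov} holds, $\beta=0$, and $\Omega$ is the quantity \eqref{eq:Omega} for A$_1$. For any of the algorithms of Section~\ref{sec:alg}, let $c(k)$ be the number of non-starved periods before $k$. Each uses a separate calculation, so $c(k)\leq S(k)$ and
\begin{equation}\label{eq:vy}
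v(k)=\alpha^k\theta^{c(k)}\geq y(0,k).
\end{equation}
Summing between starved periods, as in \cite{qmg15}, gives for $s\in(0,1]$
\begin{equation}\label{eq:sandwich}
\sum_{j\geq0}\Omega_s^j\leq\sum_{k\geq0}\E\{v(k)^s\}\leq\Big(1+\frac{\alpha^s}{1-\rho^s}\Big)\sum_{j\geq0}\Omega_s^j,\qquad\Omega_s\eq\E\{(\alpha\rho^{\Delta-1})^s\}.
\end{equation}

\subsection{The Condition of Quevedo, Ma and Gupta}
\begin{prop}\label{prop:implies}
We have $\Omega<1\Rightarrow\Gamma<1\Rightarrow\bar N>N_*$. Moreover, if $L\geq\Lambda$, then on every sample path the envelope of F$_L$ is at most those of A$_1$ and A$_2$.
\end{prop}
\begin{IEEEproof}
If $\Omega<1$, then \eqref{eq:vy} and \eqref{eq:sandwich} for A$_1$ give $\sum_i\Gamma^i=\sum_i\E\{y(0,t_i)\}<\infty$. The second implication follows from Jensen's inequality and \eqref{eq:drift}. For A$_1$ and A$_2$ we have $\lambda(k)\leq\min\{\ell(k)+N(k),\Lambda\}$. By induction, their buffers are never longer than that of F$_L$. They are therefore starved whenever F$_L$ is.
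\end{IEEEproof}

In particular, the guarantee of \cite{qmg15} carries over to F$_\Lambda$, which stores no more inputs than A$_1$.

\subsection{Exact Conditions for the Earlier Algorithms}
Part of the gap between \eqref{eq:Omega} and \eqref{eq:rate} is due to the analysis, and part to the algorithm. The small-moment argument separates the two.

\begin{prop}\label{prop:old}
Let $q_{00}>0$. Consider A$_1$, A$_2$ or F$_L$ with $L<\infty$, and put $\mu=1-1/\E\{\Delta\}<1$. The algorithm gives stochastic stability for all plants satisfying Assumptions~\ref{ass:clf} and~\ref{ass:growth} with $\beta=0$ if and only if $\mu>N_*$, that is,
\begin{equation}\label{eq:old}
\alpha\rho^{\E\{\Delta\}-1}<1.
\end{equation}
For A$_1$, the property $\sum_k\E\{V(x(k))\}<\infty$ holds for all these plants if and only if $\Omega<1$, and
\begin{equation}\label{eq:waste}
\mu\leq\bar N-\sum_{i\geq2}\sum_{j\geq1}\pi_iq_{ij}.
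\end{equation}
\end{prop}
\begin{IEEEproof}
Apply Lemma~\ref{lem:prod} to $H_j=\alpha\rho^{\Delta_j-1}$. If \eqref{eq:old} holds, then $\Omega_s<1$ for some $s$, and \eqref{eq:sandwich} gives stability with $\varphi=\varphi_1^s$.

Conversely, take $f(x,u)=\alpha x+u$, $\kappa(x)=(\rho-\alpha)x$, $V(x)=|x|$ and $x(0)=1$, so that $x(k)=v(k)$. If \eqref{eq:old} fails, Lemma~\ref{lem:prod}(b) gives $\sum_k\Prob\{x(k)\geq1\}=\infty$. The same plant and \eqref{eq:sandwich} with $s=1$ prove the assertion about $\Omega$.

Finally, $c(k)/k\to\mu$ and $S(k)/k\to\bar N$ almost surely. A$_1$ discards at least one input whenever $N$ moves from $i\geq2$ to $j\geq1$. The ergodic theorem now gives \eqref{eq:waste}.
\end{IEEEproof}

Suppose that $q_{00}>0$. By \eqref{eq:waste}, as soon as some transition from $i\geq2$ to $j\geq1$ is possible, the region \eqref{eq:rate} is strictly larger than any region that can be proved for A$_1$ under these assumptions. If $\bar N\geq1$, then \eqref{eq:rate} allows every $\alpha$. In contrast, A$_1$ and A$_2$ tolerate only a bounded range of $\alpha$ for each $\rho$.

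\section{Robustness to Process Noise}\label{sec:noise}
Algorithm F$_L$ takes a measurement only when its queue is empty, so disturbances can make its predictions obsolete. Periodic restarts remove this problem without changing the stability conditions. Consider
\[
x(k+1)=f(x(k),u(k),w(k)).
\]
Let F$^{(M)}$ be Algorithm F$_\infty$, run with the nominal model $f(x,u,0)$, whose queue is emptied at the start of every period $k$ divisible by $M$. It stores at most $\Lambda M$ inputs. We use the Lipschitz bounds of \cite[Section~VII]{qmg15}.

\begin{ass}\label{ass:lip}
The maps $V$ and $\kappa$ are globally Lipschitz. For some $\gamma$ and all arguments,
\[
|f(x,u,w)-f(x',u',0)|\leq\gamma(|x-x'|+|u-u'|+|w|).
\]
The pair $(x(0),\{w(k)\})$ is independent of $\{N(k)\}$, and $W\eq\sup_k\E\{|w(k)|\}<\infty$.
\end{ass}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{ass:clf}--\ref{ass:growth} hold for the nominal model with $\beta=0$, and let Assumption~\ref{ass:lip} hold. If $\bar N>N_*$, then there are $s\in(0,1]$, $M\in\N$ and $C<\infty$ such that F$^{(M)}$ gives
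\[
\E\{\varphi_1(|x(k)|)^s\}\leq C\big(2^{-k/M}\E\{\varphi_2(|x(0)|)^s\}+W^s\big),\qquad\forall k\in\N_0.
\]
If $\Gamma<1$, one can take $s=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:noise}.
\end{IEEEproof}

\section{Case Studies}\label{sec:cases}
We begin with the uniform model $q_{ij}=1/(\Lambda+1)$ considered in \cite{qmg15}, with $\Lambda=2$ and $\rho=1/2$. That paper shows that $\Omega=\alpha(3-\rho)/(9-6\rho-\rho^2)$. Under A$_1$, a period $k\geq1$ is starved exactly when $N(k)=0$ and $N(k-1)\neq2$, so $\E\{\Delta\}=9/2$. Under F$_L$, the stationary law of $\ell(k)$ is uniform on $\{0,\dots,L-1\}$, so $\E\{\Delta\}=3L$. Stochastic stability is therefore guaranteed in the following ranges.
\begin{center}
\begin{tabular}{ll}
\hline
A$_1$, by \eqref{eq:Omega}&$\alpha<2.3$\\
A$_1$, by \eqref{eq:old}&$\alpha<2^{7/2}\approx11.3$\\
F$_2$ (same buffer length), by \eqref{eq:old}&$\alpha<32$\\
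F$_L$, by \eqref{eq:old}&$\alpha<2^{3L-1}$\\
\hline
\end{tabular}
\end{center}
The last three rows use $\varphi=\varphi_1^s$, where $s$ may be small. For summability of $\E\{V(x(k))\}$ itself, \eqref{eq:iid} shows that the best possible range is $\alpha<(5+\sqrt{21})/4\approx2.396$.

The gain for this stronger property is larger when the contraction is slow. Take the uniform model with $\Lambda=3$ and $\rho=0.99$. The stationary starvation probabilities of A$_1$ and A$_2$ are $7/64$ and $3/32$. By \eqref{eq:old}, neither guarantees even stochastic stability if $\alpha\geq1.11$. On the other hand, \eqref{eq:iid} gives $\Gamma<1$ for all $\alpha\leq1+\sqrt2$ and all $\rho<1$. For $\alpha=2$ and $\rho=0.99$ we have $\Gamma\approx0.878$, and \eqref{eq:bound} holds with $L=11$.

Finally, consider the plant simulated in \cite{qmg15}:
\[
x(k+1)=x(k)+0.01\big(x(k)^3+u(k)\big),\qquad\kappa(x)=-x^3-x.
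\]
With $V(x)=|x|$ it has no linear growth bound. In fact, $|x(k)|$ equals the envelope with $\rho=0.99$, $a(v)=v+0.01v^3$ and $v(0)=|x(0)|$. The transition matrices used in that simulation are doubly stochastic with $q_{00}=0.4$, so $\bar N=\Lambda/2$. By Theorem~\ref{thm:poly}(d), under A$_1$ the state diverges with positive probability from every $x(0)\neq0$. By part (a), under F$_\infty$ it converges almost surely if $\Lambda\geq3$. For the uniform model, \eqref{eq:iid} shows that $\Gamma(3,1)<1$ exactly when $\Lambda\geq4$, and F$_\infty$ then gives stochastic stability.

\section{Conclusions}\label{sec:concl}
Under the assumptions of \cite{qmg15}, an admissible algorithm can guarantee stochastic stability exactly when $\bar N>\log\alpha/\log(\alpha/\rho)$. It can guarantee summability of the expected Lyapunov function exactly when $\Gamma<1$. In each case a finite queue suffices. The plants in the converse are smooth but need not be globally Lipschitz. The converse therefore leaves room for better results on smaller classes of plants, or for algorithms that exploit formulas for $f$ and $\kappa$.

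\appendices
\section{Construction of the Test Plants}\label{app:hard}
In this appendix $\beta\geq0$ is arbitrary and $v$ is the envelope of F$_\infty$. We first show that it is best to use calculations as early as possible. For a word $\sigma=\sigma_0\cdots\sigma_{K-1}\in\{0,1\}^K$, put $c_\sigma(k)=\sum_{j<k}\sigma_j$. Let $v_\sigma$ be obtained from $1$ by applying, in order, the map $r\mapsto\rho r$ for each letter $1$ and the map $a$ for each letter $0$.

\begin{lem}\label{lem:exchange}
If $c_\sigma(k)\leq S(k)$ for all $k\leq K$, then $v_\sigma\geq v(K)$.
\end{lem}
\begin{IEEEproof}
Let $\sigma^*_k=\one\{\lambda(k)\geq1\}$ for F$_\infty$, so that $v(K)=v_{\sigma^*}$. Since $\ell(k)=S(k)-c_{\sigma^*}(k)$, we have $c_{\sigma^*}(k+1)=\min\{c_{\sigma^*}(k)+1,S(k+1)\}$. By induction, $c_\sigma\leq c_{\sigma^*}$.

Suppose that $\sigma\neq\sigma^*$, and let $j$ be the first position at which they differ. Then $\sigma_j=0$ and $\sigma_j^*=1$. If $\sigma$ has a later $1$, move the first such $1$ to position $j$. Otherwise, change $\sigma_j$ to $1$. Both maps are increasing, $a(\rho r)\leq\rho a(r)$, and $\rho r\leq a(r)$. So neither operation increases $v_\sigma$.

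The counts that change have $k>j$ and become $c_{\sigma^*}(j+1)\leq c_{\sigma^*}(k)$. Hence $c_\sigma\leq c_{\sigma^*}$ is preserved, and the common prefix is longer. Repeating the operation leads to $\sigma^*$.
\end{IEEEproof}

Next we build plants in which the direction of the state records the time, and each time requires its own randomly chosen input. For $h\colon\N_0\to(0,\infty)$, put $\zeta=\inf\{k:v(k)<h(k)\}$.

\begin{lem}\label{lem:hard}
Fix an admissible algorithm, $\delta\in(0,1)$, and $h$ with $h(k)\to\infty$. There is a random test plant, independent of the availability sequence and the seed, with the following property. For every availability sequence and every seed, with probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
|x(k)|\geq v(k)\quad\text{for all }k<\zeta.
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{The plant.} Let $e_k=(\cos2^{-k},\sin2^{-k})^T$ and
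\[
\mathcal D_k=\{x\in\R^2:|x|\geq h(k)/2,\ |\arg x-2^{-k}|\leq2^{-k-2}\}.
\]
These closed sets are pairwise disjoint and avoid the origin. Every bounded set meets only finitely many of them, because $h(k)\to\infty$. Choose smooth $\psi_k,\tilde\psi_k\colon\R^2\to[0,1]$, supported in $\mathcal D_k$, such that $\psi_k(re_k)=1$ for $r\geq h(k)$ and $\tilde\psi_k=1$ on the support of $\psi_k$. Products of radial and angular cut-off functions will do.

Let $\eta\colon\R\to[0,1]$ be smooth, with $\eta(0)=1$ and $\eta=0$ outside $(-1,1)$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$. Put
\[
b_k=\sum_{j\leq k}(B(j)+1),\qquad\epsilon_k=\frac{\delta\,2^{-k-2}}{b_k},\qquad\eta_k(u)=\eta\Big(\frac{u-\xi_k}{\epsilon_k}\Big).
\]
Define $x(0)=e_0$ and
\begin{align*}
\kappa(x)&=\sum_k\tilde\psi_k(x)\xi_k,\\
f(x,u)&=\sum_k\psi_k(x)\big[\eta_k(u)\rho|x|+(1-\eta_k(u))a(|x|)\big]e_{k+1}.
\end{align*}
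The sums are locally finite and vanish for $x$ near the origin, so both maps are smooth. Clearly $|f(x,u)|\leq a(|x|)$. If $\psi_k(x)\neq0$, then $\kappa(x)=\xi_k$. Thus $|f(x,\kappa(x))|\leq\rho|x|$ for all $x$, and every realization is a test plant.

\emph{Guessing is unlikely.} Fix the availability sequence and the seed. A \emph{trial} is a pair $(x,u)$ at which $f$ is evaluated, either by the algorithm or by the plant update. There are at most $b_k$ trials in periods $0,\dots,k$. Say that $\xi_k$ is \emph{guessed} if one of these trials has $x\in\mathcal D_k$ and $|u-\xi_k|<\epsilon_k$, and precedes every evaluation of $\kappa$ in $\mathcal D_k$.

Condition on all $\xi_j$ with $j\neq k$. Consider the auxiliary run in which $\eta_k$ is replaced by zero, stopped at the first request for $\kappa$ in $\mathcal D_k$. This run does not depend on $\xi_k$. The true run agrees with it up to and including the choice of the first trial that guesses $\xi_k$. A guess therefore requires $\xi_k$ to lie within $\epsilon_k$ of one of at most $b_k$ fixed numbers. The probability that some $\xi_k$ is guessed is thus at most $\sum_k2\epsilon_kb_k=\delta$.

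\emph{The lower bound.} Suppose that no $\xi_k$ is guessed. Put $\sigma_j=1$ if $\kappa$ is evaluated in $\mathcal D_j$ during periods $0,\dots,j$, and $\sigma_j=0$ otherwise. The sets $\mathcal D_j$ are disjoint, so $c_\sigma(k)\leq S(k)$ for all $k$.

We claim that, for $k\leq\zeta$, we have $x(k)=r_ke_k$ with $r_k\geq v_{\sigma_0\cdots\sigma_{k-1}}$. This is true for $k=0$. Suppose that it holds for some $k<\zeta$. Lemma~\ref{lem:exchange} gives $r_k\geq v(k)\geq h(k)$, so $\psi_k(x(k))=1$. Hence $x(k+1)=r_{k+1}e_{k+1}$ with $r_{k+1}\geq\rho r_k$. If $\sigma_k=0$, then $\eta_k(u(k))=0$ because $\xi_k$ is not guessed, and so $r_{k+1}=a(r_k)$. This proves the claim and \eqref{eq:lower}.
\end{IEEEproof}

The last lemma chooses $h$ and extracts a single plant.

\begin{lem}\label{lem:extract}
Let $g\colon\R_{\geq0}\to\R_{\geq0}$ be nondecreasing. Let $N^\circ$ be a deterministic availability sequence whose envelope $v^\circ$ tends to infinity. Suppose that for each $m\in\N$ there is a time $T_m$ such that, with $C_m=\{N(k)=N^\circ(k)\text{ for all }k\leq T_m\}$,
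\begin{equation}\label{eq:excursion}
\sum_{k\geq T_m}\E\Big\{g(v(k));\ C_m,\ \min_{T_m\leq j\leq k}v(j)\geq m\Big\}=\infty.
\end{equation}
Then for every admissible algorithm there is a test plant with $\sum_k\E\{g(|x(k)|)\}=\infty$.
\end{lem}
\begin{IEEEproof}
Choose strictly increasing integers $K_m\geq T_m$ such that the terms of \eqref{eq:excursion} with $k\leq K_m$ sum to at least $m$. Put
\[
h(k)=\min\big\{v^\circ(k),\ \min\{m:K_m\geq k\}\big\}.
\]
Then $h>0$ and $h(k)\to\infty$. Let $T_m\leq k\leq K_m$. On the event in the $k$-th term of \eqref{eq:excursion}, we have $v(j)=v^\circ(j)\geq h(j)$ for $j\leq T_m$, and $v(j)\geq m\geq h(j)$ for $T_m\leq j\leq k$. So $k<\zeta$ on this event. The finite numbers
\[
J_K\eq\sum_{k\leq K}\E\{g(v(k));k<\zeta\}
\]
therefore tend to infinity.

Take the random plant of Lemma~\ref{lem:hard} with $\delta=1/2$, indexed by $\xi=(\xi_k)$. For fixed $\xi$, define $J_K(\xi)$ like $J_K$, but with each expectation further restricted to the event \eqref{eq:lower}. Then $0\leq J_K(\xi)\leq J_K$. By Fubini's theorem, the mean of $J_K(\xi)$ over $\xi$ is at least $J_K/2$.

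Also, $J_K(\xi)$ is at most the value of $\sum_k\E\{g(|x(k)|)\}$ for plant $\xi$. If this value were finite for every $\xi$, then $J_K(\xi)/J_K\to0$ for every $\xi$. By bounded convergence the mean of this ratio would tend to zero, a contradiction.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:conv} and Proposition~\ref{prop:minimax}}\label{app:conv}
For Theorem~\ref{thm:conv} we apply Lemma~\ref{lem:extract}. In case (a), $\E\{G_0\}\geq1$ and we take $g(r)=r$. In case (b), $\E\{\log G_0\}\geq0$ by \eqref{eq:drift} and we take $g(r)=\one\{r\geq1\}$.

First, $\Prob\{G_0>1\}>0$. Otherwise either hypothesis forces $G_0=1$, that is, $R_0=N_*\tau_0$, almost surely. By aperiodicity, the possible values of $\tau_0$ have greatest common divisor one. Then $N_*\in[0,1)$ is an integer, and so $R_0=0$ almost surely. This contradicts irreducibility.

Let $N^\circ$ repeat a fixed cycle that has positive probability and $G_0>1$. Along $N^\circ$ we have $y(0,k)\to\infty$, so $v^\circ(k)\to\infty$ by \eqref{eq:vy}. Let $T_m$ be a multiple of the cycle length with $y(0,T_m)\geq m$ along $N^\circ$. Then $\Prob\{C_m\}>0$, and on $C_m$ the chain restarts from state $0$ at time $T_m$.

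Define $Y_i$ and $\nu$ as in Lemma~\ref{lem:prod}, from the products of the cycles that follow $T_m$. Within a cycle, $y(0,\cdot)$ is first multiplied by $\alpha\geq1$ and then decreases, so its minimum is attained at an endpoint. On $C_m\cap\{\nu>i\}$ it follows from \eqref{eq:vy} that $v\geq m$ from $T_m$ until $i$ further cycles are complete, and that $v\geq Y_i$ at that time. Keeping only these times, the sum in \eqref{eq:excursion} is at least
\[
\Prob\{C_m\}\sum_i\E\{g(Y_i);\nu>i\}.
\]
This is infinite by Lemma~\ref{lem:prod}(c) in case (a), and by Lemma~\ref{lem:prod}(b) in case (b). The last assertion of the theorem follows from $\varphi(r)\geq\varphi(1)\one\{r\geq1\}$.

For Proposition~\ref{prop:minimax}, fix $K$ and $\delta$. Use Lemma~\ref{lem:hard} with $h(k)=\rho^k$ for $k\leq K$ and $h(k)=k$ for $k>K$. Since $v(k)\geq\rho^k$, we have $\zeta>K$. The cost averaged over the random plant is therefore at least $(1-\delta)\sum_{k\leq K}\E\{g(v(k))\}$. Let $\delta\to0$ and $K\to\infty$. Equality for F$_\infty$ follows from $V(x(k))\leq v(k)$.

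\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
Put $\omega=\log(1/\rho)$, $\Gamma_d=\Gamma(d,1)$ and $Z_i=t_i-S(t_i)$. The process $\{Z_i\}$ is an integer random walk with integrable increments $\tau_i-R_i\leq1$, and $\E\{d^{Z_i}\}=\Gamma_d^i$. Under F$_\infty$ we have $\ell(k)=S(k)-c(k)$. Hence, if the starvation time $k_j$ is finite, then
\begin{equation}\label{eq:ladder}
k_j=t_i\ \text{ for some $i$ with }Z_i=k_j-c(k_j)=j.
\end{equation}

\emph{Part (a).} We have $\lambda(k)\geq S(k+1)-k\to\infty$ almost surely. So only finitely many periods are starved, and after the last of them $V(x(k))$ decays geometrically.

\emph{Part (b).} Let $I$ be the number of starved periods and $k_*$ their supremum. By \eqref{eq:ladder},
\[
\E\{d^I\}\leq d\sum_i\Gamma_d^i<\infty,\qquad\E\{k_*\}\leq\sum_i\E\{t_id^{Z_i}\}\leq d\,\E\{\tau_0\}\sum_{i\geq1}i\,\Gamma_d^{i-1}<\infty.
\]
Let $c_0=\log(\alpha+\beta)/(d-1)$ and $\log^+r=\log\max\{1,r\}$. From $a(r)\leq(\alpha+\beta)\max\{1,r\}^d$ we get $\log^+a(r)+c_0\leq d(\log^+r+c_0)$. Thus, for all $k$,
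\[
\log^+V(x(k))\leq X\eq d^I\big(\log^+V(x(0))+c_0\big).
\]
By independence and Assumption~\ref{ass:growth}, $\E\{X\}<\infty$. After period $k_*$, $V$ contracts by $\rho$ at each step. The number of times with $V(x(k))>r$ is therefore at most $k_*+2+(X+|\log r|)/\omega$.

It follows that $\Phi(r)\eq\sum_k\Prob\{|x(k)|>r\}$ is finite for every $r>0$. By dominated convergence, $\Phi(r)\to0$ as $r\to\infty$. Choose positive $r_j\uparrow\infty$ with $\Phi(r_j)\leq2^{-j}$. With $t^+=\max\{t,0\}$, set
\[
\varphi(r)=\sum_{j\geq1}\min\{(r-r_j)^+,1\}+\sum_{j\geq1}\frac{2^{-j}}{1+\Phi(1/j)}\big(1-e^{-(r-1/j)^+}\big).
\]
Both sums are continuous, nondecreasing and zero at zero. The first is unbounded and the second is strictly increasing. Hence $\varphi\in\mathscr K_\infty$, and $\sum_k\E\{\varphi(|x(k)|)\}\leq2$.

\emph{An escape estimate for parts (c) and (d).} Let $\beta>0$, $q_{00}>0$ and $v(0)>0$. Put $P=\Prob\{\Delta<\infty\}$, and suppose for now that
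\begin{equation}\label{eq:tail}
\sum_{j\geq0}\Prob\{d^{j/2}<\Delta<\infty\}<\infty.
\end{equation}
Fix $m\in\N$ and define
\[
z(k)=\log v(k)-\max\Big\{\log m,\ \frac{-\log\beta}{d-1}\Big\}.
\]
In a starved period $z(k+1)\geq dz(k)$, since $a(r)\geq\beta r^d$. In any other period $z(k+1)=z(k)-\omega$. In no period does $z$ fall by more than $\omega$.

Take $N^\circ\equiv0$, whose envelope tends to infinity. Choose $T_m$ so that $z(T_m)\geq\omega+\omega\sum_{j\geq0}d^{-j/2}$ on the event $C_m=\{N(0)=\dots=N(T_m)=0\}$. This event has positive probability. On it, renumber the starved periods so that $k_0=T_m$, and let
\[
E_l=\{\Delta_j\leq d^{j/2}\text{ for }0\leq j<l\}.
\]
We have $z(k_{j+1})\geq dz(k_j)-\omega\Delta_j$. Dividing by $d^{j+1}$ and summing shows that, on $C_m\cap E_l$,
\begin{equation}\label{eq:escape}
z(k_j)\geq\omega d^j\quad\text{for }j\leq l.
\end{equation}
Moreover, $z(k)\geq z(k_{j+1})$ for $k_j<k\leq k_{j+1}$. On $C_m\cap E_l$ we thus have
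\begin{equation}\label{eq:stay}
v(k)\geq m\quad\text{for }T_m\leq k\leq k_l+d^l.
\end{equation}
Finally, there is $c_1>0$ such that, for all $l$,
\begin{equation}\label{eq:El}
\Prob\{E_l\,|\,C_m\}=\prod_{j<l}\big(P-\Prob\{d^{j/2}<\Delta<\infty\}\big)\geq c_1P^l.
\end{equation}
This follows from \eqref{eq:tail}, since each factor is at least $\Prob\{\Delta=1\}=q_{00}>0$.

\emph{Part (d).} Here $\E\{\Delta\}<\infty$, so $P=1$ and \eqref{eq:tail} holds by Markov's inequality. By \eqref{eq:El}, the event $C_1\cap\bigcap_lE_l$ has positive probability. On it, \eqref{eq:escape} and the inequality following it give $v(k)\to\infty$.

\emph{Part (c).} We verify the hypothesis of Lemma~\ref{lem:extract} for $g(r)=\one\{r\geq1\}$. Under F$_\infty$, from time $1$ until the next starved period, $\ell(k)=S(k)-(k-1)$. Thus $\Delta_0=t_\iota$, where $\iota=\inf\{i:Z_i=1\}$ and $t_\infty=\infty$. The increments of $Z$ are not constant: they equal $1$ on the cycle of length one, and are at most $0$ on cycles through state~$2$.

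We use two classical facts about integer random walks started at zero. If the increments are at most $1$, then $\Prob\{\iota=i\}=\Prob\{Z_i=1\}/i$ (the hitting time theorem \cite{hk08}). If they are not constant, then $\sup_z\Prob\{Z_i=z\}=O(i^{-1/2})$ \cite[Chapter~III]{petrov}. Hence $\Prob\{\iota=i\}=O(i^{-3/2})$. With Markov's inequality, this gives
\[
\Prob\{r<\Delta<\infty\}\leq\Prob\{\sqrt r<\iota<\infty\}+\Prob\{t_{\lfloor\sqrt r\rfloor}>r\}=O(r^{-1/4}).
\]
So \eqref{eq:tail} holds.

Next we show that $Pd\geq1$. This is clear if $P=1$. A random walk with non-constant increments of nonnegative mean is almost surely unbounded above. So if $P<1$, the mean is negative and $Z_i\to-\infty$. Since $\Gamma_d\geq1$, the process $d^{Z_{\min(i,\iota)}}$ is a bounded submartingale. It starts at $1$ and converges to $d\,\one\{\iota<\infty\}$, which gives $Pd\geq1$.

Let $U$ be the number of times $k\geq T_m$ with $\min_{T_m\leq j\leq k}v(j)\geq m$. By \eqref{eq:stay} and \eqref{eq:El}, $\Prob\{U\geq d^l\,|\,C_m\}\geq c_1d^{-l}$. Therefore
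\[
\E\{U\,|\,C_m\}\geq\sum_{l\geq1}(d^l-d^{l-1})\,c_1d^{-l}=\infty.
\]
This is \eqref{eq:excursion}. Lemma~\ref{lem:extract} gives a test plant with $\sum_k\Prob\{|x(k)|\geq1\}=\infty$, as required.

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Choose $s\in(0,1]$ with $\Gamma(\alpha^s,\rho^s)<1$, taking $s=1$ if $\Gamma<1$. The proof of Theorem~\ref{thm:main}(a) does not use $N(0)=0$. Applied with $L=\infty$, it shows that $\sum_k\E\{v(k)^s\}<\infty$ for every initial state of the chain. We can thus choose $M$ such that $\E\{v(M)^s\}\leq1/2$ for all of these finitely many initial states.

Consider the block $jM\leq k\leq(j+1)M$. Let $\hat x$ be the noise-free closed-loop trajectory with $\hat x(jM)=x(jM)$ and the same availability sequence. Let $v_j$ be the envelope of F$_\infty$ restarted at time $jM$. Then $V(\hat x(jM+r))\leq v_j(r)V(x(jM))$ for $0\leq r\leq M$.

The queue lengths of the two runs agree. At a time $k<(j+1)M$ in the block, their inputs are either both zero, or equal to $\kappa(\bar f^{k-i}(x(i)))$ and $\kappa(\bar f^{k-i}(\hat x(i)))$ for the same $i\in\{jM,\dots,k\}$. Both $\kappa$ and $\bar f$ are Lipschitz, and $k-i<M$. So the error $e(k)=\max_{jM\leq i\leq k}|x(i)-\hat x(i)|$ satisfies
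\[
e(jM)=0,\qquad e(k+1)\leq c_2e(k)+\gamma|w(k)|,
\]
where $c_2$ depends only on $M$ and the Lipschitz constants. As $V$ is Lipschitz, there is a constant $c_3$ of the same kind with
\begin{equation}\label{eq:block}
V(x(jM+r))\leq v_j(r)V(x(jM))+c_3\sum_{k=jM}^{(j+1)M-1}|w(k)|,\qquad0\leq r\leq M.
\end{equation}
Given $N(jM)$, the envelope $v_j$ is independent of $x(jM)$. Subadditivity and concavity of $r\mapsto r^s$ now give
\[
\E\{V(x((j+1)M))^s\}\leq\tfrac12\E\{V(x(jM))^s\}+(c_3MW)^s.
\]
Hence $\E\{V(x(jM))^s\}\leq2^{-j}\E\{V(x(0))^s\}+2(c_3MW)^s$. For the times within a block, use \eqref{eq:block} and $v_j(r)\leq\alpha^M$. The bounds on $V$ in Assumption~\ref{ass:clf} complete the proof.

\end{document}
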